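# Single-Snapshot Completion of Generic Large-Aperture Linear Arrays: Three Sensors per Source Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many sources a sparse linear array of $P$ sensors can handle when its virtual array must be completed from one noiseless snapshot, for every choice of directions and complex amplitudes. A uniform linear array (ULA) handles $\lfloor P/2\rfloor$ sources. A nested array handles about $P/4$, and owes this guarantee to its inner ULA. We show that almost every array with real-valued positions handles $K$ sources whenever $3K\le P$, at any aperture. Conversely, if $3K>P$, almost every array fails once it is dilated sufficiently. We then prove a deterministic converse that needs no dilation: under mild spacing and spread conditions, every array whose sum and difference coarray weights are $o(P)$ handles at most $(1/3+o(1))P$ sources. Finally, we construct Golomb rulers on the half-wavelength grid, of very large aperture, for which Hankel rank minimization succeeds with $P=4K$. The results concern exact identifiability and require no separation between sources.**

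***Index Terms*—Sparse arrays, array interpolation, Kruskal rank, manifold ambiguities, matrix completion, direction-of-arrival estimation.**

## I. Introduction

Sparse linear arrays span a large aperture with few sensors [1]. When the sources are coherent or the scene changes quickly, as in automotive radar [2], the missing sensors must be interpolated from a single snapshot. Sarangi, Hücümenoğlu and Pal [3] found exactly when this is possible for a nested array with $2M$ sensors and real amplitudes: Toeplitz rank minimization succeeds for every scene if and only if $K\le M$. Their sufficiency proof uses only the inner ULA. It leaves open what the *sparse* sensors of an array can contribute, and what the corresponding threshold is for other geometries.

The threshold is governed by the Kruskal rank of the array manifold. Classical identifiability theory [4] assumes that any $P$ steering vectors are independent, which holds for a ULA but often fails for sparse arrays. Families of dependent steering vectors were constructed in [5], and computational methods find them for small arrays [6]. The recent framework of [7] characterizes them for thinned ULAs with a few dozen grid positions. These works do not determine how the Kruskal rank grows with $P$.

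Sufficient conditions are available from other directions. A general theorem on analytic models [8] shows that $6K+1$ generic sensor positions suffice. Uniqueness sets for nonuniform Prony systems are studied in [9]. For on-grid sources, restricted isometry gives guarantees with logarithmic factors that grow with the aperture [10]. None of these results gives a tight threshold for a sparse array.

Counting parameters suggests an answer. Two scenes with $K$ sources have $6K$ real parameters, and equality of their measurements imposes $2P$ real equations. This points to $K=P/3$, but the count proves neither direction. The equations can be dependent, since a real-valued field has only one equation per sensor. They can also be underdetermined and still have no nontrivial solution, as the ULA shows for $P/3<K\le P/2$.

**Our contributions:** We prove that $P/3$ is the correct threshold for two broad classes of sparse arrays, in the absence of noise.

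- For almost every array shape, $3K\le P$ is sufficient at every aperture, and necessary at all sufficiently large apertures (Theorem 1).
- Every array that has low coarray redundancy and satisfies mild spacing and spread conditions fails slightly above $P/3$ sources (Theorem 2). The ambiguities are exact, so they defeat every algorithm. Within this class of geometries, beating $P/3$ by a constant factor requires some lag or sum to be repeated a linear number of times.
- On the half-wavelength grid, there are arbitrarily sparse Golomb rulers for which rank minimization completes $P/4$ sources (Theorem 3). A uniform segment is therefore not needed for a guarantee linear in $P$.

The sufficiency proof uses Ax's theorem [11], whose application to generic exponents is in the spirit of [12]. The deterministic converse uses the barrier method of [13] in two of its steps.

**Notations:** An array $\mathbb S=\{d_1,\dots,d_P\}\subset\mathbb R$ has sensors at $d_i\lambda/2$. Its steering vector is $[\mathbf a_{\mathbb S}(\omega)]_i=e^{j\omega d_i}$, and $\mathbf A_{\mathbb S}(\boldsymbol\omega)=[\mathbf a_{\mathbb S}(\omega_1),\dots,\mathbf a_{\mathbb S}(\omega_K)]$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{td}(X/\mathbb F)$ for the transcendence degree of $\mathbb F(X)$ over a field $\mathbb F$. "Almost every" refers to Lebesgue measure.

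## II. Problem Formulation

A *scene* consists of distinct frequencies $\omega_k\in[-\pi,\pi)$ and amplitudes $x_k\in\mathbb C$. Let $\mathbb U$ be a virtual ULA of at least $2K$ consecutive integers. The physical and virtual measurements are

$$\mathbf y_{\mathbb S}=\mathbf A_{\mathbb S}(\boldsymbol\omega)\mathbf x,\qquad \mathbf y_{\rm full}=\mathbf A_{\mathbb U}(\boldsymbol\omega)\mathbf x. \tag{1}$$

We say that $\mathbb S$ *completes $K$ sources* if $\mathbf y_{\mathbb S}$ determines $\mathbf y_{\rm full}$ among all scenes with at most $K$ sources. In that case $\mathbf y_{\rm full}$ is obtained from the sparsest scene that fits the data.

The Kruskal rank $\kappa(\mathbb S)$ is the largest $s$ such that any $s$ steering vectors with distinct frequencies are independent. We have

$$\mathbb S\text{ completes }K\text{ sources}\iff 2K\le\kappa(\mathbb S). \tag{2}$$

Indeed, the difference of two scenes has at most $2K$ frequencies. Conversely, a dependence among at most $2K$ steering vectors splits into two scenes with equal $\mathbf y_{\mathbb S}$, and their virtual measurements differ because $\mathbf A_{\mathbb U}$ is Vandermonde.

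For example, the nested array of [3] contains $\{0,\dots,M\}$, so $\kappa\ge M+1$. None of its sensors is congruent to $M+1$ modulo $M+2$, so $M+2$ equispaced frequencies are dependent. Hence $\kappa=M+1$, and with complex amplitudes it completes about $P/4$ sources.

**Key Question:** *What is the largest $K$ that a sparse array completes when it has no uniform segment to rely on?*

## III. The Exact Threshold for Generic Arrays

*Theorem 1:* For almost every $\mathbf t\in\mathbb R^P$, the arrays $\mathbb S_L=\{Lt_1,\dots,Lt_P\}$ have the following property. If $3K\le P$, then $\mathbb S_L$ completes $K$ sources for every $L>0$. Conversely, if $3K>P$, there is $L_0=L_0(\mathbf t,K)$ such that $\mathbb S_L$ does not complete $K$ sources for any $L>L_0$.

We need two facts. The first is Ax's theorem [11, Thm. 3]. It states that if analytic functions $z_1,\dots,z_n$ of $\boldsymbol\tau=(\tau_1,\dots,\tau_P)$ are $\mathbb Q$-linearly independent modulo constants, and their Jacobian has generic rank $r$, then $\operatorname{td}(\mathbf z,e^{\mathbf z}/\mathbb C)\ge n+r$. Some $P-r$ of the coordinates $\tau_i$ have differentials independent of the $dz_l$, and are therefore algebraically independent over $\mathbb C(\mathbf z,e^{\mathbf z})$. Thus

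$$\operatorname{td}\big(\mathbf z,e^{\mathbf z}/\mathbb C(\boldsymbol\tau)\big)\ge n. \tag{3}$$

The second fact shows when an equation and its conjugate are independent.

*Lemma 1:* Let $\mathbb F$ be algebraically closed of characteristic zero. Let $\alpha_1=0,\alpha_2,\dots,\alpha_s$ be distinct and generate $\mathbb Z^g$, and let $x_k,\tilde x_k\in\mathbb F^*$. If

$$F(y)=\sum_k x_ky^{\alpha_k}\quad\text{and}\quad\tilde F(y)=\sum_k\tilde x_ky^{-\alpha_k}$$

both vanish on an irreducible hypersurface $X\subset(\mathbb F^*)^g$, then $2g\le s$.

*Proof:* The space $R=\{\mathbf r\in\mathbb F^s:\sum r_k=0,\ \sum r_k\alpha_k=0\}$ has dimension $s-g-1$. At a smooth point $y\in X$, put $p_k=x_ky^{\alpha_k}$ and $q_k=\tilde x_ky^{-\alpha_k}$. Both vectors sum to zero. The logarithmic gradients $\sum p_k\alpha_k$ and $-\sum q_k\alpha_k$ are both normal to $X$, hence dependent. So $\lambda\mathbf p+\mu\mathbf q\in R$ for some $(\lambda,\mu)\ne0$.

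If $\lambda\mu\ne0$, choose $c$ with $c^2=\lambda/\mu$. Then $\mathbf p'=c\mathbf p$ satisfies

$$\big(p'_k+x_k\tilde x_k/p'_k\big)_k\in R,$$

and each point of $R$ arises from finitely many $\mathbf p'$. If $\lambda\mu=0$, then $\mathbf p\in R$ or $\mathbf q\in R$. In all cases the projective point $[\mathbf p]$ lies in a fixed set of dimension at most $\dim R$. Since $y\mapsto[\mathbf p]$ is injective, $g-1\le s-g-1$. $\square$

*Proof of Theorem 1:* We first prove sufficiency. Fix $s\ge2$. Suppose that, for a set of $\boldsymbol\tau\in\mathbb R^P$ of positive measure, there are distinct $\omega_k\in\mathbb R$ and nonzero $x_k$ with

$$\sum_{k=1}^s x_ke^{j\omega_k\tau_i}=0,\qquad i=1,\dots,P. \tag{4}$$

We will show that

$$3s\ge2P+2. \tag{5}$$

If $3K\le P$, this forces $s>2K$. Since the frequencies range over all of $\mathbb R$, sufficiency then follows from (2) for every dilation $L$.

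Normalize $\omega_1=0$ and $x_1=1$. The solutions of (4) form a real-analytic set, which is a countable union of analytic manifolds. By Sard's theorem, one of them projects submersively to $\boldsymbol\tau$ at some point. We may therefore take $\omega_k$ and $x_k$ to be real-analytic functions of $\boldsymbol\tau$ on a ball. We work in the fraction field of the complex-valued real-analytic functions on that ball.

The functions $\omega_k$ generate a free abelian group $\Gamma$ of rank $g\le s-1$. Choose a basis $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_g)$, write $\omega_k=\alpha_k\cdot\boldsymbol\gamma$, and put $y_i=(e^{j\gamma_l\tau_i})_{l\le g}$. With $\tilde x_k=\overline{x_k}$, equation (4) and its conjugate read

$$F(y_i)=\tilde F(y_i)=0.$$

Define the saturated subgroups

$$\Gamma_i=\{\gamma\in\Gamma:\ n\gamma\tau_i\in\Gamma\tau_1+\dots+\Gamma\tau_{i-1}+\mathbb C\text{ for some }n\ge1\},$$

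and let $r_i=g-\operatorname{rank}\Gamma_i$. Modulo constants, the functions $\gamma_l\tau_i$ span a $\mathbb Q$-space of dimension $\sum_i r_i$.

Let $\mathbb F_i=\mathbb C(\tau_1,\dots,\tau_i)$, let $V_i$ be the $\mathbb F_i$-span of $\{1\}\cup\Gamma$, and let $h_i=\dim V_i-1$. Then $h_0\le g$ and $\operatorname{td}(\boldsymbol\gamma/\mathbb F_P)\le h_P$. Applying (3), we obtain

$$\sum_i r_i\le h_P+\operatorname{td}(y_1,\dots,y_P/\mathbb C). \tag{6}$$

We bound the two terms on the right. Let $e_i$ be the dimension of the $\mathbb F_{i-1}$-span of $\Gamma_i$. We claim that

$$h_i\le h_{i-1}-e_i. \tag{7}$$

To see this, extend a basis $v_1,\dots,v_{e_i}$ of that span to a basis $(v_b)$ of $V_{i-1}$. Since $\tau_i\Gamma_i\subset V_{i-1}$, there are relations $\tau_iv_a=\sum_bc_{ab}v_b$ for $a\le e_i$, with $c_{ab}\in\mathbb F_{i-1}$. They are independent over $\mathbb F_i$, because the determinant of their leading square block is a monic polynomial in the transcendental element $\tau_i$. This proves (7).

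Next, choose a basis of $\Gamma$ that extends a basis of $\Gamma_i$, and write $y_i=(y',y'')$ accordingly. The entries of $y'$ are algebraic over $\mathbb C(y_1,\dots,y_{i-1})$, and $y''$ has $r_i$ entries. Call the index $i$ *split* if the Laurent polynomial $F(y',\cdot)$ is identically zero. If $i$ is not split, then

$$\operatorname{td}\big(y_i/\mathbb C(\mathbf x,y_1,\dots,y_{i-1})\big)\le r_i-1. \tag{8}$$

If $i$ is split, this degree is at most $r_i$. With $b$ split indices, (6) and (8) give

$$P\le s-1+h_P+b. \tag{9}$$

We now distinguish three cases.

*1) ($b\ge1$):* At a split index, every coset of $\Gamma_i$ that contains some $\omega_k$ contains at least two, since the corresponding terms must cancel. In particular $e_i\ge1$. Moreover, the $\omega_k$ lie in at most $s/2$ cosets, one of which is $\Gamma_i$ itself. Thus $h_{i-1}\le e_i+s/2-1$, and (7) gives $h_i\le s/2-1$. Apply this at the first split index, and apply (7) at the remaining ones. We get $h_P\le s/2-b$, and (9) yields (5).

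*2) ($b=0$, $g\le s/2$):* Here $h_P\le s/2$, and (9) again yields (5).

*3) ($b=0$, $g>s/2$):* Let $b'$ be the number of indices with $\Gamma_i\ne0$. By (7), $h_P\le g-b'$. For these indices we use (8). For the other indices $r_i=g$, and Lemma 1, applied over the algebraic closure of $\mathbb C(\mathbf x,\bar{\mathbf x})$, gives

$$\operatorname{td}\big(y_i/\mathbb C(\mathbf x,\bar{\mathbf x})\big)\le g-2.$$

Hence (6) implies

$$b'+2(P-b')\le 2(s-1)+g-b'.$$

Therefore $2P\le3(s-1)$, and (5) holds. This proves sufficiency.

For the converse, let $P\le3K-1$. Assume that the $t_i$ are linearly independent over $\mathbb Q$, which holds almost everywhere. For phases $\boldsymbol\phi=(\phi_{ki})$, define $\Psi_{\boldsymbol\phi}:\mathbb R^{3K}\to\mathbb R^P$ by

$$[\Psi_{\boldsymbol\phi}(\mathbf b,\boldsymbol\psi,\boldsymbol\theta)]_i=\sum_{k=1}^Kb_k\cos(\phi_{ki}+\psi_k+\theta_kt_i).$$

At $p_0=(\mathbf 1,\mathbf 0,\mathbf 0)$, row $i$ of the Jacobian is $(\mathbf c,-\mathbf s,-t_i\mathbf s)$, where $c_k=\cos\phi_{ki}$ and $s_k=\sin\phi_{ki}$. The $i$th entry of $\Psi_{\boldsymbol\phi}(p_0)$ vanishes when $\sum_kc_k=0$.

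Any small $\mathbf c$ with zero sum is admissible, and the signs of the $s_k$ are free. The admissible rows therefore span

$$E_i=\Big\{(\mathbf c,-\mathbf s,-t_i\mathbf s):\ \mathbf c,\mathbf s\in\mathbb R^K,\ \textstyle\sum_kc_k=0\Big\}.$$

Each $E_i$ is nonzero, and the sum of any two has dimension $3K-1\ge P$. Rado's theorem [14] states that one can choose independent representatives from a family of sets of vectors if every $l$ of the sets span dimension at least $l$. So there is $\boldsymbol\phi$ for which $\Psi_{\boldsymbol\phi}(p_0)=\mathbf 0$ and the Jacobian is surjective.

By the implicit function theorem, $\Psi_{\boldsymbol\phi'}$ has a zero near $p_0$ for all $\boldsymbol\phi'$ near $\boldsymbol\phi$. By Kronecker's theorem, we can take $\phi'_{ki}\equiv\Theta_kt_i\pmod{2\pi}$ with $\Theta_1>1$ and $\Theta_{k+1}>\Theta_k+1$. Then

$$f(t)=\sum_kb_k\cos\big((\Theta_k+\theta_k)t+\psi_k\big)$$

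has $2K$ distinct frequencies and vanishes at every $t_i$. For $L>(\Theta_K+1)/\pi$, the frequencies of $f(\cdot/L)$ lie in $(-\pi,\pi)$. Hence $\kappa(\mathbb S_L)<2K$. $\square$

Theorem 1 shows that sparse sensors do contribute to worst-case identifiability. In particular, almost every perturbation of a nested array, however small, completes at least $\lfloor P/3\rfloor$ sources instead of about $P/4$.

The converse, on the other hand, relies on Kronecker's theorem, and $L_0$ may be enormous. We next show that the same limit applies to explicit arrays of ordinary aperture.

## IV. A Deterministic Converse for Low-Redundancy Arrays

Let $N$ denote the aperture of $\mathbb S$. Define its *redundancy* $w(\mathbb S)$ as the largest number of differences $d_i-d_k$ with $i\ne k$, or of sums $d_i+d_k$, that lie in one half-open interval of unit length. Pairs are ordered. A ULA has $w=P$, while a Golomb ruler has $w\le2$.

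*Theorem 2:* For all $\epsilon,\rho\in(0,1)$ there is $\eta>0$ with the following property. Suppose that

- **(A1)** the positions are integers, or any two of them differ by at least $2$;
- **(A2)** every interval of length $\rho N$ contains at most $\epsilon P$ sensors;
- **(A3)** $w(\mathbb S)\le\eta P$.

Then $\mathbb S$ does not complete $K$ sources for any $K\ge(1/3+40\epsilon)P$.

*Proof:* We find two random scenes whose measurements nearly coincide and whose joint Jacobian has nearly full rank. We then add a few sources and turn the near coincidence into an exact one.

If $\epsilon\ge1/200$, then $2K>P$ and the claim follows from (2). Otherwise, define

$$\beta=\frac{\epsilon\rho^2}{128},\qquad \ln\frac1{\sigma^2}=\frac{2(1+\ln(1/\beta))}{\epsilon},$$

$$\sigma_1=\sigma\sqrt\epsilon,\qquad \theta_0=\frac{\sigma_1}{20},\qquad \delta=\frac{\sigma_1\theta_0\sqrt\epsilon}{4}.$$

Choose $\eta\le\delta^2$ so that

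$$2(72\eta/\beta^2)^\epsilon<\delta/34. \tag{10}$$

Since $w\ge1$, (A3) gives $P\ge\delta^{-2}\ge4/\epsilon$. Translate the array into $[0,N]$, and put $\mathbf T=\operatorname{diag}(d_i/N)$. We identify $\mathbb C^P$ with $\mathbb R^{2P}$, with inner product $\langle\mathbf u,\mathbf v\rangle=\operatorname{Re}\mathbf u^H\mathbf v$.

*1) (Random atoms):* An *atom* is a vector $\mathbf u=e^{j\phi}\mathbf a_{\mathbb S}(\omega)$. Take $\phi$ uniform and $\omega$ independent of $\phi$. For integer positions, let $\omega$ be uniform on $[-\pi,\pi)$. Otherwise, give it the triangular density on $[-3,3]$.

At every argument used below, $\psi(x)=\mathbb Ee^{j\omega x}$ satisfies $|\psi(x)|\le\min\{1,4/(9x^2)\}$. In the integer case $\mathbb E\mathbf u\mathbf u^H=\mathbf I$. In the other case, its off-diagonal absolute row sums are at most $\pi^2/27<0.4$. Hence

$$\mathbb E\mathbf u\mathbf u^H\preceq1.4\,\mathbf I,\qquad 0.3\|\mathbf v\|^2\le\mathbb E\langle\mathbf u,\mathbf v\rangle^2\le0.7\|\mathbf v\|^2. \tag{11}$$

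Let $\mathbf Q$ be a symmetric operator on $\mathbb R^{2P}$ with $\|\mathbf Q\|\le1$. We can write

$$\langle\mathbf u,\mathbf Q\mathbf u\rangle=\mathbf u^H\mathbf H\mathbf u+\operatorname{Re}\mathbf u^\top\mathbf B\mathbf u,$$

where $\operatorname{tr}\mathbf H=\frac12\operatorname{tr}\mathbf Q$ and $\|\mathbf H\|_F^2+\|\mathbf B\|_F^2\le P$. Up to a phase, both $\mathbf u^H\mathbf H\mathbf u-\operatorname{tr}\mathbf H$ and $\mathbf u^\top\mathbf B\mathbf u$ have the form $\sum_ac_ae^{j\omega h_a}$, with at most $w$ exponents $h_a$ in any unit interval. Such a sum has second moment at most

$$\|\mathbf c\|^2\max_a\sum_{a'}|\psi(h_a-h_{a'})|\le4w\|\mathbf c\|^2.$$

Therefore

$$\mathbb E\big(\langle\mathbf u,\mathbf Q\mathbf u\rangle-\tfrac12\operatorname{tr}\mathbf Q\big)^2\le8wP\le8\eta P^2. \tag{12}$$

Let $m=\lceil(1/3+\epsilon)P\rceil\le P$ and $n=2m$, and draw independent atoms $\mathbf u_1,\dots,\mathbf u_n$.

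*2) (Near coincidences are not too rare):* We first show that

$$\Pr\big\{\|[\mathbf u_1,\dots,\mathbf u_m]\|^2\le12P\big\}\ge2^{-m}. \tag{13}$$

Following [13], let $\mathbf B_k=\sum_{l\le k}\mathbf u_l\mathbf u_l^H$, $b_k=6(P+k)$, and $\Phi_k=\operatorname{tr}(b_k\mathbf I-\mathbf B_k)^{-1}$. Suppose that $\mathbf B_k\prec b_k\mathbf I$ and $\Phi_k\le1/6$, as holds for $k=0$. Put

$$\mathbf X=(b_{k+1}\mathbf I-\mathbf B_k)^{-1},\qquad \Delta=\Phi_k-\operatorname{tr}\mathbf X\ge6\operatorname{tr}\mathbf X^2.$$

By (11), the variable $\mathbf u^H\mathbf X\mathbf u+\mathbf u^H\mathbf X^2\mathbf u/\Delta$ has mean at most $2.8/6$. It is thus below $1$ with probability at least $1/2$. When this happens for $\mathbf u=\mathbf u_{k+1}$, we have $\mathbf B_{k+1}\prec b_{k+1}\mathbf I$, and the Sherman–Morrison formula gives

$$\Phi_{k+1}=\operatorname{tr}\mathbf X+\frac{\mathbf u^H\mathbf X^2\mathbf u}{1-\mathbf u^H\mathbf X\mathbf u}\le\Phi_k.$$

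Induction proves (13).

On the event in (13), $\|\sum_{k\le m}\mathbf u_k\|\le4P$. Partition the ball of radius $4P$ into at most $(17/\delta)^{2P}$ cells of diameter at most $\delta P$. Consider the event that both halves of the sample satisfy the norm bound in (13), and that their sums fall in the same cell. By Cauchy–Schwarz, its probability is at least

$$4^{-m}(17/\delta)^{-2P}\ge(\delta/34)^{2P}. \tag{14}$$

*3) (Rank loss is much rarer):* Associate with an atom the three real columns $\mathbf u,\ j\mathbf u,\ j\mathbf T\mathbf u$. They are its derivatives with respect to amplitude, phase and scaled frequency.

Let $\boldsymbol\Pi$ project onto a fixed real subspace of dimension at least $4\epsilon P$, and let $\mathbf G$ be the $3\times3$ Gram matrix of the projected columns. By (12), $\mathbb E\|\mathbf G-\bar{\mathbf G}\|_F^2\le72\eta P^2$, where

$$\boldsymbol\xi^\top\bar{\mathbf G}\boldsymbol\xi=\frac12\sum_ip_i\,\big|\xi_1+j(\xi_2+\xi_3d_i/N)\big|^2.$$

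Here $p_i\in[0,2]$ is the trace of $\boldsymbol\Pi$ on the $i$th complex coordinate, so $\sum_ip_i\ge4\epsilon P$.

Let $\boldsymbol\xi$ be a unit vector. If $|\xi_3|\le1/4$, every modulus in the sum exceeds $1/2$. If $|\xi_3|>1/4$, (A2) shows that at most $\epsilon P$ of them are below $\rho/8$. Hence $\bar{\mathbf G}\succeq2\beta P\mathbf I$, and

$$\Pr\{\lambda_{\min}(\mathbf G)<\beta P\}\le72\eta/\beta^2. \tag{15}$$

Now scan $\mathbf u_1,\dots,\mathbf u_n$ in order, with $\boldsymbol\Pi$ projecting onto the orthogonal complement of the columns accepted so far. Accept an atom's three columns if $\mathbf G\succeq\beta P\mathbf I$. Declare success once $\operatorname{rank}\boldsymbol\Pi<4\epsilon P$.

Failure requires at least $2\epsilon P$ rejections. By (15), its probability is at most $2^n(72\eta/\beta^2)^{2\epsilon P}$, which is less than (14) by (10). We can therefore fix a sample for which the scan succeeds and the event of Step 2 occurs. After negating the second half, $\mathbf A=[\mathbf u_1,\dots,\mathbf u_n]$ satisfies

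$$\|\mathbf A\|\le5\sqrt P,\qquad \Big\|\sum_k\mathbf u_k\Big\|\le\delta P. \tag{16}$$

There are $q>2P-4\epsilon P$ accepted columns. Each has squared norm at most $P$, and their Gram determinant is at least $(\beta P)^q$. If the Gram eigenvalues are $P\lambda_1,\dots,P\lambda_q$, then

$$\sum_l(\lambda_l-\ln\lambda_l)\le2P\big(1+\ln(1/\beta)\big).$$

All terms are positive, so at most $\epsilon P$ of the $\lambda_l$ are below $\sigma^2$. Let $\mathbf J\in\mathbb R^{2P\times3n}$ contain the columns of all $n$ atoms. It follows that $\mathbf J\mathbf J^\top/P$ has at most $5\epsilon P$ eigenvalues below $\sigma^2$.

*4) (Restoring full rank):* Start from $\mathbf M=\mathbf J\mathbf J^\top/P$ and $b=-\epsilon\sigma^2$. Then

$$\mathbf M\succ b\mathbf I,\qquad \Phi:=\operatorname{tr}(\mathbf M-b\mathbf I)^{-1}\le7P/\sigma^2. \tag{17}$$

Let $\nu=\sigma^2/(35P)$. Under (17), the matrix $\mathbf X=(\mathbf M-(b+\nu)\mathbf I)^{-1}$ is positive definite, with $\nu\operatorname{tr}\mathbf X\le1/4$ and $\Delta:=\operatorname{tr}\mathbf X-\Phi\le\nu\operatorname{tr}\mathbf X^2$. By (11),

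$$\mathbb E\big[\langle\mathbf u,\mathbf X^2\mathbf u\rangle-\Delta\langle\mathbf u,\mathbf X\mathbf u\rangle\big]\ge(0.3-0.7/4)\operatorname{tr}\mathbf X^2>0.$$

Choose an atom for which the bracket is positive, and regard it as a real vector. Adding $c\,\mathbf u\mathbf u^\top$ to $\mathbf M$ lowers $\operatorname{tr}\mathbf X$ by

$$\frac{\langle\mathbf u,\mathbf X^2\mathbf u\rangle}{c^{-1}+\langle\mathbf u,\mathbf X\mathbf u\rangle},$$

which is at least $\Delta$ for large $c$. Thus (17) is preserved with $b+\nu$ in place of $b$.

After $\lceil70\epsilon P\rceil$ steps we have $b\ge\sigma_1^2$. We obtain a matrix $\mathbf E$, whose $\lceil70\epsilon P\rceil$ columns are scaled atoms, such that $\mathbf W=[\mathbf J,\mathbf E]$ satisfies

$$\mathbf W\mathbf W^\top\succeq\sigma_1^2P\,\mathbf I. \tag{18}$$

*5) (An exact ambiguity):* Let $\omega_k$ be the frequency of $\mathbf u_k$. The intervals $[\omega_k-\theta_0/N,\omega_k+\theta_0/N]$ have total length below $1$. Choose $\omega_0\in[-3,3]$ outside them and different from the frequencies in $\mathbf E$. For integer arrays, frequencies are read modulo $2\pi$.

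For $\theta_k\in\mathbb R$, let $\chi_k$ be $\theta_k$ clipped to $[-\theta_0,\theta_0]$, with the convention $\theta_k/\chi_k=1$ at zero. For $\mathbf p=(\mathbf z,\boldsymbol\theta,\mathbf e)$, where $\mathbf z\in\mathbb C^n$ and $\mathbf e$ is real, define the continuous map

$$\mathbf f(\mathbf p)=\mathbf a_{\mathbb S}(\omega_0)+\mathbf E\mathbf e+\sum_{k=1}^n\Big[\mathbf I+\frac{\theta_k}{\chi_k}\big(e^{j\chi_k\mathbf T}-\mathbf I\big)+z_ke^{j\chi_k\mathbf T}\Big]\mathbf u_k.$$

Multiplication by $e^{j\chi\mathbf T}$ shifts a frequency by $\chi/N$. The $k$th term is therefore a multiple of one steering vector if $|\theta_k|\le\theta_0$, and a combination of two otherwise.

Expanding the exponentials gives $\mathbf f(\mathbf p)=\mathbf f(\mathbf 0)+\mathbf W\mathbf p+\mathbf R(\mathbf p)$, where

$$\mathbf R(\mathbf p)=\sum_{l\ge2}\frac{(j\mathbf T)^l}{l!}\mathbf A\,(\theta_k\chi_k^{l-1})_k+\sum_{l\ge1}\frac{(j\mathbf T)^l}{l!}\mathbf A\,(z_k\chi_k^l)_k.$$

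By (16),

$$\|\mathbf f(\mathbf 0)\|\le2\delta P,\qquad \|\mathbf R(\mathbf p)\|\le2\theta_0\|\mathbf A\|\|\mathbf p\|\le\tfrac12\sigma_1\sqrt P\,\|\mathbf p\|.$$

By (18), the map $\mathbf p\mapsto-\mathbf W^\dagger(\mathbf f(\mathbf 0)+\mathbf R(\mathbf p))$ sends the ball of radius $4\delta\sqrt P/\sigma_1$ into itself. Brouwer's theorem gives a fixed point, at which $\mathbf f(\mathbf p)=\mathbf 0$.

At this point, at most $16\delta^2P/(\sigma_1\theta_0)^2=\epsilon P$ indices have $|\theta_k|>\theta_0$. The number of frequencies in the relation $\mathbf f(\mathbf p)=\mathbf 0$ is thus at most

$$n+\epsilon P+\lceil70\epsilon P\rceil+1\le(2/3+74\epsilon)P\le2K.$$

All of them lie in $[-\pi,\pi)$. The relation is nontrivial because $\mathbf a_{\mathbb S}(\omega_0)$ has coefficient $1$. The theorem follows from (2). $\square$

As an example, consider the Erdős–Turán Golomb rulers $\{2Pi+(i^2\bmod P):0\le i<P\}$, with $P$ an odd prime [15]. Dilate one by $4$ and move each sensor by less than $1/2$. The resulting arrays have aperture $O(P^2)$ and $w\le2$. For each $\epsilon$ and all large $P$, they satisfy (A1)–(A3) with $\rho=\epsilon/2$. By Theorems 1 and 2, the largest number of sources completed by almost every one of them is $(1/3+o(1))P$. The constant $1/3$ in Theorem 2 is therefore sharp, already at apertures of the same order as that of a nested array.

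## V. Rank Minimization Without a Uniform Segment

Arrays on the half-wavelength grid form a null set, so Theorem 1 does not cover them. We now show that they too can complete a linear number of sources without a uniform segment.

Let $\mathbb U$ extend at least $K$ positions beyond both ends of $\mathbb S\subset\mathbb Z$. Let $\mathcal H(\mathbf u)$ be a Hankel matrix formed from all entries of $\mathbf u\in\mathbb C^{\mathbb U}$, with at least $K+1$ rows and $K+1$ columns. Consider

$$\min_{\mathbf u}\ \operatorname{rank}\mathcal H(\mathbf u)\quad\text{subject to}\quad\mathbf u|_{\mathbb S}=\mathbf y_{\mathbb S}. \tag{P1}$$

*Theorem 3:* For all $K,D\ge1$ there is a Golomb ruler $\mathbb S\subset\mathbb Z$, with $4K$ sensors and minimum spacing at least $D$, such that $\mathbf y_{\rm full}$ is the unique solution of (P1) for every scene with at most $K$ sources.

*Proof:* By a *recurrence sequence* we mean a two-sided sequence satisfying a linear recurrence with nonzero first and last coefficients. We construct $\mathbb S$ so that no nonzero such sequence of order at most $2K$ vanishes on it.

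For $1\le r\le2K$, let $X_r$ be the set of $\mathbf v\in\mathbb C^{2r}$ for which the $r\times r$ matrices $[v_{a+b-1}]$ and $[v_{a+b}]$ are invertible. Each $\mathbf v\in X_r$ extends uniquely to a recurrence sequence $g_{\mathbf v}$ of order $r$ with $g_{\mathbf v}(i)=v_i$. Every sequence of minimal order $r$ arises in this way. By Cramer's rule, $g_{\mathbf v}(n)$ is a regular function on $X_r$, homogeneous of degree one.

Let $\mathcal Y_0$ consist of the nonempty intersections of the $X_r$ with coordinate subspaces. Suppose that a finite family $\mathcal Y_{i-1}$ of irreducible cones has been defined. On each $Y\in\mathcal Y_{i-1}$, the functions $g_{\mathbf v}(n)$ form a recurrence sequence over the function field $\mathbb C(Y)$. By the Skolem–Mahler–Lech theorem [16], its zeros consist of a finite set and finitely many complete residue classes.

With $d_0=0$, choose $d_i>2d_{i-1}+D$ outside all these finite sets, and congruent to $i$ modulo all these moduli. Then, for $Y\in\mathcal Y_{i-1}$,

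$$g_{\mathbf v}(d_i)\equiv0\text{ on }Y\ \Longrightarrow\ g_{\mathbf v}(i)\equiv0\text{ on }Y. \tag{19}$$

Form $\mathcal Y_i$ by adding the components of every $Y\cap\{g_{\mathbf v}(d_i)=0\}$. Stop at $i=4K$. The growth condition makes $\mathbb S=\{d_1,\dots,d_{4K}\}$ a Golomb ruler with the required spacing.

Suppose that $g_{\mathbf v^\star}$ vanishes on $\mathbb S$, with $\mathbf v^\star\in X_r$. Let $I$ be the support of $\mathbf v^\star$, and start from the cone $X_r\cap\mathbb C^I$, which has dimension $|I|$. Take the indices $i\in I$ in increasing order. The current cone belongs to $\mathcal Y_{i-1}$ and contains $\mathbf v^\star$, where $g_{\mathbf v^\star}(i)\ne0$. By (19), imposing $g_{\mathbf v}(d_i)=0$ lowers its dimension, and we pass to a component through $\mathbf v^\star$. After $|I|$ steps we reach a zero-dimensional cone containing $\mathbf v^\star\ne\mathbf 0$, which is impossible.

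Now let the scene have $K'\le K$ nonzero sources, so that $\operatorname{rank}\mathcal H(\mathbf y_{\rm full})=K'$. Let $\mathbf u$ be feasible with rank at most $K'$. The rank of a Hankel matrix of a fixed vector is the minimum of its two dimensions and an integer independent of its shape [17]. Hence all blocks of $K'+1$ consecutive entries of $\mathbf u$ satisfy one nontrivial linear relation.

Delete any zero coefficients at the ends of this relation. Outside the first and last $K'$ positions, $\mathbf u$ then agrees with a recurrence sequence of order at most $K'$. Its difference from the true sequence has order at most $2K$ and vanishes on $\mathbb S$, so it is zero. The true sequence has order exactly $K'$, so no coefficient was deleted. Thus $\mathbf u=\mathbf y_{\rm full}$. $\square$

These rulers imitate a ULA in their residues while being as sparse as desired. The construction gives no useful bound on their aperture, and they do not satisfy (A2) for small $\epsilon$. The best constant attainable by Golomb rulers on the grid remains open.

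## VI. Conclusion

We determined how many sources a generic linear array of large aperture can complete from one noiseless snapshot: every scene with $K$ sources is determined if and only if $P\ge3K$. Under mild spacing and spread conditions, the same limit holds asymptotically for every array of low coarray redundancy. Compared with a ULA, such arrays lose at least one third of their worst-case source capacity, and almost all of them lose no more. On the half-wavelength grid, rank minimization can complete $P/4$ sources with no uniform segment. We have not addressed noise or computational cost, and it remains open how closely a stable and efficient method can approach the threshold $P/3$.

## References

[1] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, vol. 58, no. 8, pp. 4167–4181, 2010.

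[2] S. Sun and Y. D. Zhang, "4D automotive radar sensing for autonomous vehicles: A sparsity-oriented approach," *IEEE J. Sel. Topics Signal Process.*, vol. 15, no. 4, pp. 879–891, 2021.

[3] P. Sarangi, M. C. Hücümenoğlu, and P. Pal, "Single-snapshot nested virtual array completion: Necessary and sufficient conditions," *IEEE Signal Process. Lett.*, vol. 29, 2022, doi: 10.1109/LSP.2022.3213140.

[4] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, no. 7, pp. 996–1000, 1989.

[5] A. Manikas and C. Proukakis, "Modeling and estimation of ambiguities in linear arrays," *IEEE Trans. Signal Process.*, vol. 46, no. 8, pp. 2166–2179, 1998.

[6] F. Matter, T. Fischer, M. Pesavento, and M. E. Pfetsch, "Ambiguities in DoA estimation with linear arrays," *IEEE Trans. Signal Process.*, vol. 70, 2022.

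[7] M. Pesavento, "Ambiguity analysis and design of sparse arrays via generalized Vandermonde rank conditions," arXiv:2606.00360, 2026.

[8] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, pp. 553–583, 2002.

[9] D. Batenkov, N. Sarig, and Y. Yomdin, "Decoupling of Fourier reconstruction system for shifts of several signals," arXiv:1305.2832, 2013.

[10] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[11] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, no. 2, pp. 252–268, 1971.

[12] M. Bays, J. Kirby, and A. J. Wilkie, "A Schanuel property for exponentially transcendental powers," *Bull. London Math. Soc.*, vol. 42, no. 5, pp. 917–922, 2010.

[13] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, no. 6, pp. 1704–1721, 2012.

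[14] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, pp. 83–89, 1942.

[15] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, pp. 212–215, 1941.

[16] C. Lech, "A note on recurring series," *Ark. Mat.*, vol. 2, pp. 417–421, 1953.

[17] G. Heinig and K. Rost, *Algebraic Methods for Toeplitz-like Matrices and Operators*. Basel, Switzerland: Birkhäuser, 1984.
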